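# Model-based Reinforcement Learning in Few Rounds with Contracting Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Lipschitz Markov decision processes (MDPs), transitions that contract the Wasserstein distance by a factor $\lambda<1$ keep the value functions regular. This paper shows that the same constant determines how often the data-collecting policy must be updated. Consider a state space of dimension $d$, a set of $A$ actions, and a learner that collects data in $M\ge2$ rounds. Put $D=\log A/\log(1/\lambda)$. When $D\le d+2$, the minimax number of episodes needed for per-step accuracy $\varepsilon$ over long horizons is
$$\varepsilon^{-d-\max\{2,\,(D+2)/M\}+o(1)}.$$
For every $\lambda<1$, a number of rounds independent of the horizon and the accuracy attains the fully adaptive exponent $d+2$. Two rounds do so if and only if $A\lambda^2\le1$. For a $d_{\mathcal A}$-dimensional action cube, no fixed number of rounds gives polynomial sample complexity: its logarithm is asymptotic to $d_{\mathcal A}\log^2(1/\varepsilon)/(2M\log(1/\lambda))$. The upper bounds come from a pursuit game over likelihood ratios, and the lower bounds from locks and moment-matched decoys.

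**Keywords:** Reinforcement learning, Lipschitz MDP, Sample complexity, Limited adaptivity

## 1 Introduction

On a continuous state space, a learner must generalize from the states it has visited to their neighbours. Kernel smoothing does this by local averaging (Ormoneit and Sen, 2002). Combined with optimism, it gives regret bounds for Lipschitz MDPs (Domingues et al., 2021).

Long, Li and Wu (2026) recently sharpened the horizon dependence of these bounds with their KBVI-BUCB algorithm. They assume that the transitions are $\lambda$-Lipschitz in Wasserstein distance with $\lambda<1$, so that the Lipschitz constants of the value functions do not grow with the horizon $H$. Their algorithm recomputes its policy after every episode.

Contraction also limits how long a state can remember an action. We therefore ask: *under contraction, how many policy updates does exploration require, and what does each missing update cost?*

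In general MDPs, the number of rounds must grow almost linearly with $H$ (Huang et al., 2022; Zhang et al., 2022). Contraction shortens the relevant horizon to about $\log(1/\varepsilon)$ steps, which suggests logarithmically many rounds. We prove that this many are necessary for continuous actions, while a constant number suffices for finite actions.

Discretization followed by a tabular guarantee does not give this result. At the optimal sample size there are $\varepsilon^{-d}$ cells and only $\varepsilon^{-2}$ samples per cell. The process of visited cells is also not Markov.

**Table 1.** Dependence of the number of episodes on $\varepsilon$ for finite action sets. The first three rows follow from regret bounds and omit polynomial factors in $H$. The last two omit only powers of $\log H$.

| Method | Rounds | Episodes |
|---|---|---|
| Kernel-UCBVI (Domingues et al., 2021) | one per episode | $\tilde O(\varepsilon^{-2d-1})$ |
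| KBVI-BUCB (Long et al., 2026) | one per episode | $\tilde O(\varepsilon^{-2d-1})$ |
| Adaptive Q-learning (Sinclair et al., 2023) | one per episode | $\tilde O(\varepsilon^{-d-2})$ |
| This paper, any $\lambda<1$ | $\lceil\max\{1+D/2,\,D-d\}\rceil$ | $\varepsilon^{-d-2+o(1)}$ |
| This paper, $D\le d+2$ (tight) | any fixed $M\ge2$ | $\varepsilon^{-d-\max\{2,(D+2)/M\}+o(1)}$ |

Our contributions are the following.

1. We give an $M$-round algorithm that attains the fully adaptive exponent once $M$ exceeds a constant depending only on $d$ and $D$ (Theorem 1).
2. We prove a matching lower bound for every $M\ge2$ when $D\le d+2$, and locate the two-round threshold for all parameters (Theorem 2 and Corollary 3).
3. We determine the leading term of the logarithm of the sample complexity for continuous actions (Theorem 4).

Sections 2 and 3 cover earlier work and the model. Sections 4 and 5 give the algorithm and its guarantees. Section 6 outlines the arguments, and Section 7 describes what remains open. The proofs are in the appendices.

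## 2 Related works

**Lipschitz MDPs.** Song and Sun (2019) and Sinclair et al. (2023) obtain the optimal exponent in the number of episodes by Q-learning. The matching lower bound comes from contextual bandits (Slivkins, 2014). Without contraction, exponential dependence on $H$ can be unavoidable (Maran et al., 2024). Our estimator uses the Lipschitz envelope of Domingues et al. (2021) and, like that of Long et al. (2026), a Bernstein-type bonus.

**Limited adaptivity.** For tabular MDPs, Zhang et al. (2022) obtain near-optimal regret over $K$ episodes with $O(H+\log\log K)$ batches, and show that $\Omega(H/\log_AK)$ are needed. Huang et al. (2022) and Johnson et al. (2024) study linear models, and Feng et al. (2022) study Lipschitz bandits. Xiao et al. (2022) prove exponential lower bounds for passive data collection. Zhang and Zanette (2023) design an additional round from offline data. These works do not address the role of contraction.

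**Borrowed ideas.** Combination locks go back to Whitehead (1991), and lower bounds that advance through a lock round by round appear in Huang et al. (2022) and Zhang et al. (2022). Our moment matching follows Lepski et al. (1999) and Raskhodnikova et al. (2009). Lemma 5 is an application of Doob's $h$-transform. Repeatedly increasing the weight of uncovered targets is familiar from parallel covering algorithms (Luby and Nisan, 1993). Clipped occupancies are used by Huang, Chen and Jiang (2023).

## 3 Problem formulation

An MDP has state space $\mathcal S$, action space $\mathcal A$, unknown transitions $P_h$ and known rewards $r_h$, for $h\in[H]$. Initial states are drawn independently from a fixed unknown law. Both spaces are compact metric spaces of diameter at most one. We write $\rho$ for either metric and for their sum on $\mathcal S\times\mathcal A$.

**Assumption 1.** There are $d\ge1$, $c_0>0$ and $\lambda\in(0,1)$ with the following properties.

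1. For each $\sigma\in(0,1]$, $\mathcal S$ has a Borel partition into at most $c_0\sigma^{-d}$ cells of diameter at most $\sigma$.
2. Each $r_h$ is 1-Lipschitz with values in $[0,1]$.
3. $W_1(P_h(\cdot|z),P_h(\cdot|z'))\le\lambda\rho(z,z')$ for all state-action pairs $z,z'$.

In particular, $P_hG$ is $\lambda\ell$-Lipschitz whenever $G$ is $\ell$-Lipschitz.

An **$M$-round learner** runs $K$ episodes in each round. It chooses their policies at the start of the round, using the data of earlier rounds. Policies may be randomized and may depend on the history of their own episode. After round $M$, the learner outputs a policy $\hat\pi$. Let $K_M(\varepsilon,H)$ be the least $K$ for which some learner guarantees
$$\mathbb E\big[V_1^*(s_1)-V_1^{\hat\pi}(s_1)\big]\le\varepsilon H$$
on every MDP over $(\mathcal S,\mathcal A)$ satisfying Assumption 1.

In the **finite case**, $\mathcal A=\{0,\dots,A-1\}$ has the discrete metric and $A\ge2$. In the **continuous case**, $\mathcal A=[0,1]^{d_{\mathcal A}}$. Cubes carry the supremum metric. Define
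$$D=\frac{\log A}{\log(1/\lambda)},\qquad E_\varepsilon=\frac{d_{\mathcal A}\log^2(1/\varepsilon)}{2\log(1/\lambda)},\qquad m_\varepsilon=\Big\lceil\frac{\log(1/\varepsilon)}{\log(1/\lambda)}\Big\rceil.$$
Constants $C$ may change from line to line. They depend on the fixed parameters, including $M$, but not on $\varepsilon$, $H$ or the MDP.

## 4 Algorithm

The parameters are a dyadic resolution $\varepsilon\le1/4$, a gain $\gamma\ge1/\varepsilon$, and a fixed integer $J\ge1$.

### 4.1 Windows and probes

Put $m=m_\varepsilon$. The *window* of step $h$ consists of steps $h-m,\dots,h$, relabelled as layers $1,\dots,m+1$. If $h\le m$, the window starts at step 1 and has fewer layers, with no other change.

Layer $i$ uses a finite action set $\mathcal A_i$. In the finite case, $\mathcal A_i=\mathcal A$. In the continuous case, $\mathcal A_i$ is a net of radius $\varrho_i=\min\{1,\varepsilon\lambda^{i-m-1}\}$ with between 2 and $(2/\varrho_i)^{d_{\mathcal A}}$ points. Using a full window, set
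$$R=\prod_{i\le m}|\mathcal A_i|,\qquad \bar A=\max_i|\mathcal A_i|,\qquad \iota=C\log(HR\bar A/\varepsilon),$$
$$p=\varepsilon^d\gamma^{-1/J},\qquad n=\varepsilon^{-d}\max\{\gamma,\ \gamma^{1/J}\varepsilon^{-2}\}.$$
Thus
$$np=\max\{\gamma^{1-1/J},\varepsilon^{-2}\}.\tag{1}$$

Fix an $(\varepsilon/4)$-net of $\mathcal S$ with $O(\varepsilon^{-d})$ points. At state $s$, the algorithm records only an *observation* $o$, drawn from this net with probability proportional to $(\varepsilon/2-\rho(s,o))_+$.

A *probe* plays a fixed default action until the window starts. It then acts in the window and records its actions and observations, including the observation after the last action. A *batch* consists of $\lceil C\bar A\iota n\rceil$ independent probes. For now, each probe has its own episode. Lemma 8 lets probes share episodes.

A *window policy* is any history-dependent rule with actions in the sets $\mathcal A_i$, started after the default actions. We write $\mathbb P_0$ and $\mathbb E_0$ for the window policy that acts uniformly at random.

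### 4.2 Estimates of the transitions

Fix a partition from Assumption 1 at each dyadic scale in $[\varepsilon,1]$, and let $|c|$ denote the scale of a cell $c$. Consider a batch whose action at layer $i$ is uniform. Let $G:\mathcal S\to[0,B]$ be $\ell$-Lipschitz.

Let $n_{c,a}$ count the probes with $o_i\in c$ and $a_i=a$, and let $\bar G_{c,a}$ be their average of $G(o_{i+1})$. Define
$$\hat P_iG(s,a)=B\wedge\min_{c:\,n_{c,a}>0}\Big\{\bar G_{c,a}+C\sqrt{\frac{B\iota\bar G_{c,a}}{n_{c,a}}}+\frac{CB\iota}{n_{c,a}}+2\ell|c|+\lambda\ell\rho(s,c)\Big\}.\tag{2}$$
This function is $\lambda\ell$-Lipschitz in $s$. An empty minimum is $+\infty$.

### 4.3 The pursuit game

A *strategy* $b$ maintains a weight $x_i\in R^{-1}\mathbb Z_{\ge0}$, with $x_1=1$. At layer $i\le m$ it sees the history and chooses a *split*: numbers $(x^a)_{a\in\mathcal A_i}$ in $R^{-1}\mathbb Z_{\ge0}$ whose average is $x_i$. The next weight is $x_{i+1}=x^{a_i}$.

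When deployed, the strategy plays $a$ with probability $x^a/(|\mathcal A_i|x_i)$. Hence, on histories up to $o_i$,
$$d\mathbb P_b/d\mathbb P_0=x_i\le R.\tag{3}$$
The weights are also defined along trajectories generated by other window policies.

A strategy has *level* $L\ge1$ if it freezes its weight once $x_i\ge L$. We then say that it has *caught* the trajectory. For nonnegative costs $f_i$ depending on the history up to $o_i$, put
$$\operatorname{Val}_L(b,f)=\sup_\pi\mathbb E_\pi\sum_{i=1}^{m+1}f_i\,\mathbf 1\{x_i<L\},$$
where $\pi$ ranges over window policies.

Suppose that the costs are $f_i(o_i)$, with $f_i:\mathcal S\to[0,\sigma]$ 1-Lipschitz. We solve an estimated game by the recursion
$$\begin{aligned}U_{m+1}(s,x)&=\mathbf 1\{x<L\}f_{m+1}(s),\\ U_i(s,x)&=\mathbf 1\{x<L\}\Big[f_i(s)+\min_{\text{splits of }x}\ \max_a\ \big(\hat P_iU_{i+1}(\cdot,x^a)\big)(s,a)\Big].\end{aligned}\tag{4}$$
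Here (2) uses $\ell=m+1-i$ and $B=\sigma\ell$, which are valid by backward induction. The resulting strategy uses a minimizing split at $(o_i,x_i)$ until it catches the trajectory.

### 4.4 The full procedure

**Rounds $1,\dots,M-1$.** Run the following procedure separately for every step $h$ and every dyadic $\sigma\in[2\varepsilon,1/2]$. Put $\Gamma=\gamma\varepsilon/\sigma\in[1,\gamma]$ and $L_k=\Gamma^{k/J}$. We construct strategies $b_k$ of level $L_k$, with weights $x_i^k$. Initially $b_0$ is uniform and no cell is marked.

In round $\tau$, put $k_0=(\tau-1)J$ and collect the following data:

- $J$ batches that follow $b_{k_0}$.
- For each layer $i\le m$, $J$ batches that follow a uniform mixture of $b_0,\dots,b_{k_0}$ up to $o_i$ and then act uniformly.

Then, for $k=k_0,\dots,k_0+J-1$, perform two steps, each on unused batches.

1. **Mark cells.** For each layer $i$ and cell $c$, average
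$$\frac{L_k}{x_i^{k_0}}\,\mathbf 1\{o_i\in c,\ x_i^k\ge L_k,\ x_i^{k_0}\ge L_{k_0}\}\tag{5}$$
over a batch of the first kind. Mark $c$ permanently at layer $i$ if the average is at least $2p$. Set
$$f_i^{k+1}(s)=\sigma\wedge\min_{c\text{ marked at layer }i}\{|c|-\varepsilon+\rho(s,c)\}.$$
2. **Raise the level.** Obtain $b_{k+1}$ from (4) with costs $f^{k+1}$ and level $L_{k+1}$, using batches of the second kind.

With $f^0\equiv\sigma$, the costs $f^k$ are nonincreasing in $k$.

**Round $M$.** For each $h$, collect one batch from the uniform mixture of all strategies constructed for $h$, with a uniform action at layer $m+1$. Starting from $\hat V_{H+1}=0$, compute
$$\hat V_h(s)=\max_{a\in\mathcal A_{m+1}}\{r_h(s,a)+\hat P_h\hat V_{h+1}(s,a)\}.$$
Here (2) is applied to $\hat V_{h+1}-\min\hat V_{h+1}$ with $B=\ell=1/(1-\lambda)$, and the minimum is added back. Since $1+\lambda\ell=\ell$, every $\hat V_h$ is $\ell$-Lipschitz. Output the greedy policy.

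## 5 Theoretical guarantee

Throughout, $M\ge2$ is fixed, and
$$\kappa_M=d+\max\Big\{2,\frac{D+2}{M}\Big\},\qquad \bar\kappa_M=\max\Big\{\kappa_M,\ d+1+\frac{D-d}{M}\Big\}.$$

**Theorem 1.** In the finite case, for every $\eta>0$ there is a constant $C$ such that, for all $H$ and all $\varepsilon\le1/4$,
$$K_M(\varepsilon,H)\le C\varepsilon^{-\bar\kappa_M-\eta}\log^C(H/\varepsilon).$$

*Proof.* See Appendix D. ∎

The remaining results concern $\mathcal S=[0,1]^d$ in the regime
$$\varepsilon\to0,\qquad H\ge m_\varepsilon+3,\qquad \log H=\varepsilon^{-o(1)}.\tag{6}$$

**Theorem 2.** In the finite case, under (6),
$$K_M(\varepsilon,H)\ge\varepsilon^{-\max\{d+2,\,D/M\}+o(1)}.$$
If $D\le\kappa_M$, then $K_M(\varepsilon,H)\ge\varepsilon^{-\kappa_M+o(1)}$. A fully adaptive learner needs at least $\varepsilon^{-d-2+o(1)}$ episodes in total.

*Proof.* See Appendix E. ∎

**Corollary 3.** In the finite case, under (6):

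1. If $D\le\kappa_M$, and in particular if $D\le d+2$, then $K_M(\varepsilon,H)=\varepsilon^{-\kappa_M+o(1)}$.
2. If $D\le d+2$, then $M$ rounds attain the exponent $d+2$ if and only if $A\lambda^{2(M-1)}\le1$. For $M=2$, this equivalence holds for every $D$.
3. For every $D$, the exponent $d+2$ is attained when $M\ge\max\{1+D/2,D-d\}$. It is not attained when $M<D/(d+2)$.

*Proof.* If $D\le\kappa_M$, then $1+(D-d)/M\le1+(\kappa_M-d)/2\le\kappa_M-d$. Thus $\bar\kappa_M=\kappa_M$, which gives part 1.

Next, $\kappa_M=d+2$ exactly when $D\le2(M-1)$. If $M=2$ and $D>d+2$, the model class contains the class with the smaller contraction factor for which $D=3$. That class has exponent $d+5/2$. This proves part 2. Part 3 follows directly from Theorems 1 and 2. ∎

**Theorem 4.** In the continuous case, under (6),
$$\log K_M(\varepsilon,H)=(1+o(1))\,\frac{d_{\mathcal A}\log^2(1/\varepsilon)}{2M\log(1/\lambda)}.$$
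If $M$ may depend on $\varepsilon$, a budget polynomial in $1/\varepsilon$ requires $M=\Omega(\log(1/\varepsilon))$.

*Proof.* See Appendices D and E. ∎

We make two remarks. First, consider four actions on the unit square. For $\lambda=1/2$, two rounds attain the adaptive exponent 4. For $\lambda=1/\sqrt2$, the exponent is exactly 5 with two rounds and 4 with three.

Second, one can explore with Theorem 1 and then commit to the output policy. Over $T$ episodes, this gives expected regret $\tilde O(HT^{(d+2)/(d+3)+\eta})$ with a constant number of policy updates. For finite actions, i.i.d. initial states and $d\ge3$, this improves both exponents in the bound $\tilde O(H^{(d+3)/(d+2)}T^{2d/(2d+1)})$ of Long et al. (2026). Fully adaptive Q-learning still has a smaller exponent in $T$.

## 6 Technique overview

### 6.1 Rare trajectories can be caught

The following lemma says that one strategy can amplify a rare event along the trajectories of all policies at once.

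**Lemma 5.** For bounded nonnegative history-dependent costs $g_i$ and any $L\ge1$,
$$\inf_b\operatorname{Val}_L(b,g)\le2L\sum_i\mathbb E_0g_i.$$

The proof is in Appendix C. The strategy it constructs depends on the unknown model and may be very irregular. We use it only to bound the value of the game. The learner obtains its own strategy from (4), whose value functions remain Lipschitz.

### 6.2 The gain from one round

The algorithm maintains the following invariant: up to a cost $\tilde O(\varepsilon)$, the trajectories of every policy are either near marked cells or caught. Marked cells are already well sampled. Caught trajectories are sampled at least $L$ times more often than under uniform play.

After a marking step, the caught trajectories in unmarked cells have small total mass. Lemma 5 then allows $L$ to increase. Importance sampling lets us repeat this without new data until, at the finest scale, $L$ has grown by about $K\varepsilon^d$.

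A policy has likelihood ratio at most $R\approx\varepsilon^{-D}$ against uniform play. After $M-1$ rounds, the last round therefore needs
$$K\gtrsim\varepsilon^{-d-2}\max\Big\{1,\frac{\varepsilon^{-D}}{(K\varepsilon^d)^{M-1}}\Big\}.$$
Solving for $K$ gives $\kappa_M$. The coarsest scale gives the other term in $\bar\kappa_M$.

### 6.3 Why the gain cannot be larger

The lower bound hides a secret path in a tree. Its leaf leads to about $\varepsilon^{-d}$ states that no other leaf reaches. The emissions are designed so that the correct child of a node looks like its siblings until that node has received nearly $\varepsilon^{-d}$ visits. Each round then reveals only one more level of the path.

## 7 Discussion

For finite actions, the exponent is determined when $D\le\kappa_M$, and also when $M\ge\max\{1+D/2,D-d\}$. In the remaining range our bounds do not match. Early rounds could work at a coarser resolution there, so we do not expect $\bar\kappa_M$ to be sharp.

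The logarithmic powers in Theorem 1 grow as $\eta\to0$, and we have not tried to optimize them. For continuous actions, it remains open whether $O(\log(1/\varepsilon))$ rounds suffice for a polynomial budget.

## Appendix A. Auxiliary results

An observation lies within $\varepsilon/2$ of its state. Write $\mathcal H_i$ for the full history up to $o_i$. For every $\ell$-Lipschitz $G$,
$$\big|\mathbb E[G(o_{i+1})\mid\mathcal H_i,a_i]-P_iG(o_i,a_i)\big|\le\ell\varepsilon.\tag{7}$$
We also use $m+1\le\iota$ throughout. Both upper bounds follow from the next proposition, which is proved in Appendix D.

**Proposition 6.** Suppose that $\gamma\ge1/\varepsilon$ and $\gamma^M\ge R\varepsilon^{-\max\{2,M-d\}}$. Then the algorithm can be run with $\iota^C\bar An$ episodes per round, and its expected loss is at most $\iota^C\varepsilon H$.

**Lemma 7 (Windows suffice).** For any 1-Lipschitz $w$ and any policy $\pi$ of the original MDP,
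$$\mathbb E_\pi w(s_h)\le\sup_{\pi'}\mathbb E_{\pi'}w(o_{m+1})+(m+2)\varepsilon,$$
where $\pi'$ ranges over the window policies of step $h$.

*Proof.* Set $W_{m+1}=w$ and $W_i(s)=\max_{a\in\mathcal A_i}P_iW_{i+1}(s,a)$. Then $W_i$ is $\lambda^{m+1-i}$-Lipschitz. By the choice of nets, $P_iW_{i+1}(s,a)\le W_i(s)+\varepsilon$ for every $a\in\mathcal A$.

Hence $\mathbb E_\pi w(s_h)$ exceeds the mean of $W_1$ at the start of the window by at most $m\varepsilon$. In a full window, $W_1$ has oscillation at most $\lambda^m\le\varepsilon$, so changing the starting law costs at most $\varepsilon$. In a short window, the starting laws coincide. Replacing the final state by its observation costs at most $\varepsilon/2$. ∎

**Lemma 8 (Sharing episodes).** Suppose that every step $h$ uses at most $n'$ probes per round, and that all decisions depend only on recorded data and independent randomness. The joint law of all records can be simulated within total variation $\varepsilon$ using $Cn'\log(Hn'/\varepsilon)$ episodes per round.

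*Proof.* The normalizing constant of the observation law is at least $\varepsilon/4$. This law is therefore $\Lambda$-Lipschitz in total variation as a function of the state, with $\Lambda=C\varepsilon^{-d-1}$.

Fix an event concerning the record of one probe. Its probability is an $(m+2)\Lambda$-Lipschitz function of the state at the start of the window. Indeed, in a backward induction with the earlier record fixed, each observation adds at most $\Lambda$ to the Lipschitz constant, and each transition multiplies it by at most $\lambda$.

Let one episode carry a probe for every $h$ in a residue class modulo $\Delta$, with the default action between windows. Given all earlier probes, the starting law of a window is within $W_1$-distance $\lambda^{\Delta-m-1}$ of its law in a separate episode. Summing over probes, the total variation error is at most
$$MHn'(m+2)\Lambda\lambda^{\Delta-m-1}.$$
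This is at most $\varepsilon$ for $\Delta=\lceil C\log(Hn'/\varepsilon)\rceil$, and $n'\Delta$ episodes per round suffice. ∎

## Appendix B. A good event

We work with separate episodes until the end of Appendix D. By (3), the mean of (5) is
$$F_i^k(c)=L_k\,\mathbb P_0(o_i\in c,\ x_i^k\ge L_k,\ x_i^{k_0}\ge L_{k_0})\le\mathbb P_{b_k}(o_i\in c).\tag{8}$$

**Lemma 9.** With probability at least $1-\varepsilon$, the following statements hold throughout the algorithm.

(a) A cell that passes the marking test at iteration $k$ has $F_i^k(c)\ge p$. A cell that fails it has $F_i^k(c)\le4p$.

(b) In each use of (2), let $\mu$ be the law of $o_i$ in the batch. For all $s,a,c$ and all $\theta\in(0,1]$,
$$P_iG(s,a)\le\hat P_iG(s,a)\le(1+\theta)P_iG(s,a)+C\Big[\ell\big(|c|+\rho(s,c)\big)+\frac{B}{\theta n\mu(c)}\Big].\tag{9}$$

*Proof.* Given the earlier rounds, each batch is independent of the functions and strategies on which it is used. We condition on these.

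The variables (5) lie in $[0,\gamma^{1-1/J}]\subseteq[0,np]$. The batch has at least $C\iota n$ probes, so the multiplicative Chernoff bound gives (a) with failure probability $O(e^{-\iota})$ per test.

For (b), condition further on the histories and actions at layer $i$. Let $\bar g$ be the conditional mean of $\bar G_{c,a}$. By (7) and $|c|\ge\varepsilon$, for every $s$,
$$|\bar g-P_iG(s,a)|\le2\ell|c|+\lambda\ell\rho(s,c).$$
The summands are independent and have average variance at most $B\bar g$. Bernstein's inequality gives
$$|\bar G_{c,a}-\bar g|\le\sqrt{2B\iota\bar g/n_{c,a}}+B\iota/n_{c,a}$$
with failure probability at most $2e^{-\iota}$. The sum of the first three terms in braces in (2) then lies between $\bar g$ and $(1+\theta)\bar g+CB\iota/(\theta n_{c,a})$, for every $\theta\in(0,1]$.

If $n\mu(c)\ge1$, Chernoff's bound gives $n_{c,a}\ge\iota n\mu(c)$ with failure probability at most $e^{-\iota}$, and (9) follows. If $n\mu(c)<1$, the right side of (9) is at least $B$.

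A weight takes at most $R^2+1$ values. The number of events above is therefore at most $H$ times a fixed power of $R\bar A/\varepsilon$. A union bound completes the proof. ∎

## Appendix C. Analysis of the pursuit game

**Proof of Lemma 5.** By adding an arbitrarily small constant, we may assume $g_{m+1}>0$. Define
$$W_i=\mathbb E_0\Big[\sum_{j\ge i}g_j\,\Big|\,\mathcal H_i\Big],\qquad Q_i(a)=\mathbb E[W_{i+1}\mid\mathcal H_i,a_i=a].$$
The average of $Q_i$ over $\mathcal A_i$ is $\bar Q_i=W_i-g_i$. Put $y_1=1$ and $y_{i+1}=y_iQ_i(a_i)/\bar Q_i$. Whichever action is played,
$$\mathbb E[W_{i+1}/y_{i+1}\mid\mathcal H_i,a_i]=(W_i-g_i)/y_i.$$
Telescoping gives, for every window policy $\pi$,
$$\mathbb E_\pi\sum_i g_i/y_i=\sum_i\mathbb E_0g_i.\tag{10}$$

Now define a strategy. While $x_i<L$, round each $x_iQ_i(a)/\bar Q_i$ down to a multiple of $1/R$, and assign the remainder to a fixed action to obtain a split. Then
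$$y_{i+1}-x_{i+1}\le|\mathcal A_i|\,(y_i-x_i)_++1/R.$$
Since $|\mathcal A_i|\ge2$, induction gives $y_i-x_i\le(\prod_{j<i}|\mathcal A_j|-1)/R<1$ as long as the trajectory is not caught. Thus $x_i<L$ implies $y_i<2L$, so $\mathbf 1\{x_i<L\}\le2L/y_i$. The claim follows from (10). ∎

**Lemma 10.** Suppose that the estimates used in (4) satisfy
$$P_iG\le\hat P_iG\le\Big(1+\frac1{m+1}\Big)P_iG+u_i$$
for nonnegative functions $u_i$ on $\mathcal S$, and put $u_{m+1}=0$. Then the strategy $\hat b$ obtained from (4) satisfies
$$\operatorname{Val}_L(\hat b,f)\le e\inf_b\operatorname{Val}_L(b,f+u)+C\iota^2\varepsilon.$$

*Proof.* Along the weights of $\hat b$, equations (4) and (7) give, for every action,
$$U_i(o_i,x_i)\ge f_i(o_i)\mathbf 1\{x_i<L\}+\mathbb E[U_{i+1}(o_{i+1},x_{i+1})\mid\mathcal H_i,a_i]-\iota\varepsilon.$$
This also holds after the trajectory is caught, since both values of $U$ then vanish. Summing gives $\operatorname{Val}_L(\hat b,f)\le\mathbb EU_1(o_1,1)+\iota^2\varepsilon$.

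Now fix any strategy $b$ of level $L$. Let $\pi$ choose an action maximizing $(\hat P_iU_{i+1}(\cdot,x^a))(o_i,a)$ for the split selected by $b$. Along the weights of $b$,
$$U_i(o_i,x_i)\le(f_i+u_i)(o_i)\mathbf 1\{x_i<L\}+\Big(1+\frac1{m+1}\Big)\mathbb E_\pi[U_{i+1}(o_{i+1},x_{i+1})\mid\mathcal H_i]+2\iota\varepsilon.$$
Iterating gives $\mathbb EU_1(o_1,1)\le e\operatorname{Val}_L(b,f+u)+C\iota^2\varepsilon$. ∎

## Appendix D. Proofs of the upper bounds

We work on the event of Lemma 9. The data are held fixed, and expectations refer to a fresh trajectory.

**Step 1: the invariant.** Fix $h$ and $\sigma$, and put $v_k=\operatorname{Val}_{L_k}(b_k,f^k)$. We claim that
$$v_k\le\iota^C\varepsilon\qquad\text{for all }k\le(M-1)J.\tag{11}$$
We have $v_0=0$, because $x_i^0=1=L_0$.

Consider iteration $k$ of the round that starts at $k_0$. Let $c(o)$ be the cell of scale $\varepsilon$ containing $o$, and set
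$$\phi_i(o)=\sigma\min\Big\{1,\frac1{n\,\mathbb P_{b_{k_0}}(o_i\in c(o))}\Big\}.$$

Each of $b_0,\dots,b_{k_0}$ has weight at least $1/(MJ)$ in the deployed mixture. By (1), (8) and Lemma 9(a), every cell marked before this round has $n\mu(c)\ge\varepsilon^{-2}/(MJ)$. Apply (9) with $\theta=1/(m+1)$ to these cells and to $c(o)$, and also use $\hat P_iG\le B$. This shows that Lemma 10 applies with
$$u_i=C\iota^2\big(\varepsilon+\min\{f_i^{k_0},\phi_i\}\big),\qquad i\le m.$$

Define the history-dependent costs
$$g_i=\big[f_i^{k+1}(o_i)\mathbf 1\{x_i^k\ge L_k\}+\phi_i(o_i)\big]\mathbf 1\{x_i^{k_0}\ge L_{k_0}\}.$$
Since $f^{k+1}\le f^k\le f^{k_0}$, on every history we have
$$f_i^{k+1}+u_i\le C\iota^2\Big[\varepsilon+g_i+f_i^k\mathbf 1\{x_i^k<L_k\}+f_i^{k_0}\mathbf 1\{x_i^{k_0}<L_{k_0}\}\Big].\tag{12}$$

We next bound $\mathbb E_0g_i$. If the smallest marked cell containing $o$ has scale $\sigma'$, then $f_i^{k+1}(o)\le\sigma'-\varepsilon$, which is the sum of all smaller dyadic scales. Therefore
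$$f_i^{k+1}(o)\le\sum_{c\ni o,\ c\text{ unmarked}}|c|.$$
This also holds if no marked cell contains $o$. By Lemma 9(a) and $d\ge1$, the first part of $g_i$ has $\mathbb P_0$-mean at most
$$\frac{4p}{L_k}\sum_c|c|\le\frac{C\iota p\varepsilon^{1-d}}{L_k}=\frac{C\iota\varepsilon}{\gamma^{1/J}L_k}\le\frac{C\iota\varepsilon}{L_{k+1}}.$$

For the second part, (3) gives $\mathbb P_0(o_i\in c,\,x_i^{k_0}\ge L_{k_0})\le\mathbb P_{b_{k_0}}(o_i\in c)/L_{k_0}$. Summing over the finest cells bounds its mean by
$$\frac{C\sigma\varepsilon^{-d}}{nL_{k_0}}\le\frac{C\varepsilon}{\Gamma L_{k_0}}\le\frac{C\varepsilon}{L_{k+1}}.$$

Lemma 5 now yields $\inf_b\operatorname{Val}_{L_{k+1}}(b,g)\le C\iota^2\varepsilon$. Combining this with (12) and Lemma 10,
$$v_{k+1}\le C\iota^4(\varepsilon+v_k+v_{k_0}).$$
The number of iterations is a constant, so (11) follows.

**Step 2: coverage in the last round.** Fix $h$. Let $\nu(c)=\sum_b\mathbb P_b(o_{m+1}\in c)$, where the sum runs over the at most $C\iota$ strategies constructed for $h$. Define the 1-Lipschitz function
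$$w_h(s)=1\wedge\min_{c:\ n\nu(c)\ge|c|^{-2}}\{|c|+\rho(s,c)\}.$$
Then $w_h\le2\varepsilon+\sum_\sigma\sigma\mathbf 1\{w_h>\sigma\}$, where $\sigma$ runs over the dyadic scales in $[2\varepsilon,1/2]$.

Fix $\sigma$, and let $b$, $f$ and $L=\Gamma^{M-1}$ be its final strategy, costs and level. Every cell marked at the last layer has $n\nu(c)\ge np\ge\varepsilon^{-2}$. Hence $w_h(o)>\sigma$ has two consequences:

- $f_{m+1}(o)\ge\sigma-\varepsilon\ge\sigma/2$.
- The cell $c$ of scale $\sigma$ containing $o$ has $\nu(c)<1/(n\sigma^2)$.

We use the first on uncaught trajectories and the second on caught ones. On caught trajectories, every window policy satisfies $\mathbb P_\pi\le R\,\mathbb P_0\le(R/L)\mathbb P_b$. Therefore
$$\sigma\,\mathbb P_\pi(w_h(o_{m+1})>\sigma)\le2\operatorname{Val}_L(b,f)+\frac{CR\sigma^{-d-1}}{nL}.$$
Since $n\ge\gamma\varepsilon^{-d}$, the last term is at most
$$CR\gamma^{-M}\varepsilon^{-1}(\sigma/\varepsilon)^{M-d-2}\le C\varepsilon,$$
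by the hypothesis on $\gamma$. Sum over $\sigma$, and apply (11) and Lemma 7. For every policy $\pi$ of the original MDP,
$$\mathbb E_\pi w_h(s_h)\le\iota^C\varepsilon.\tag{13}$$

**Step 3: proof of Proposition 6.** In the last round, $\mu\ge\nu/(C\iota)$. Applying (9) with $\theta=|c|$ to the cells in the definition of $w_h$ gives
$$0\le(\hat P_h-P_h)\hat V_{h+1}(s,a)\le C\iota\,w_h(s).$$
The first inequality implies $\hat V_1\ge V_1^*-CH\varepsilon$, where the error accounts for the action net. The second, together with (13), gives
$$\mathbb E[\hat V_1(s_1)-V_1^{\hat\pi}(s_1)]=\sum_h\mathbb E_{\hat\pi}\big[(\hat P_h-P_h)\hat V_{h+1}(s_h,a_h)\big]\le\iota^C\varepsilon H.$$

Each step uses $O(\iota^2)$ batches per round, so Lemma 8 gives the stated number of episodes. The failure of the good event and the simulation error together add at most $2\varepsilon H$ to the expected loss. ∎

**Proof of Theorem 1.** Here $R=A^m\le A\varepsilon^{-D}$. Take $\gamma=A\varepsilon^{-(\bar\kappa_M-d)}$ and $J=\lceil\bar\kappa_M/\eta\rceil$. The hypotheses of Proposition 6 hold, and $n\le C\varepsilon^{-\bar\kappa_M-\eta}$. Run the algorithm at a dyadic resolution of order $\varepsilon/(C\log^C(H/\varepsilon))$, with $C$ sufficiently large. ∎

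**Upper bound in Theorem 4.** Summing the logarithms of the net sizes gives $\log R\le E_\varepsilon+O(\log(1/\varepsilon))$, and $\bar A\le(2/\varepsilon)^{d_{\mathcal A}}$. Take $J=1$ and $\gamma=R^{1/M}/\varepsilon$. Proposition 6 applies because $\max\{2,M-d\}\le M$, and $n=R^{1/M}\varepsilon^{-d-3}$. Under (6), rescaling $\varepsilon$ as above multiplies $E_\varepsilon$ by $1+o(1)$. ∎

## Appendix E. Proofs of the lower bounds

The notation introduced in this appendix is local to it.

### E.1 Blocks and locks

Put $\delta=\varepsilon\log^2(1/\varepsilon)$. We construct random blocks of at most $m_\varepsilon+3$ steps. Each block starts at state $0$, and its last transition returns to $0$. Fill the horizon with independent blocks, giving zero reward at any leftover steps.

It suffices to prove an expected loss $\Omega(\delta)$ for one block. Indeed, a learner for one block can simulate all the others, so the total loss is then $\Omega(\delta H/\log(1/\varepsilon))>\varepsilon H$. We include all randomness of the learner and its policies in an independent seed.

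For an integer $k$ specified below, set $\delta_j=\delta\lambda^{j-k-1}$ for $1\le j\le k+1$. A *lock step* with secret action $a_j^*$ is the deterministic transition
$$s\longmapsto\lambda\min\{\delta_j,\ \max(s^{(1)},\rho(a,a_j^*))\}\,e_1,\tag{14}$$
where $s^{(1)}$ is the first coordinate. This map is $\lambda$-Lipschitz.

The secret actions keep the state at $0$. An action at distance at least $\delta_j$ from $a_j^*$ *kills* the episode. The state is then $\delta_{j'}e_1$ at each later step $j'$ of the lock, regardless of the later secrets.

### E.2 The lock bound

Choose $k$ maximal with $\delta_1\le1/2$. Use $k$ lock steps, followed by the reward $(\delta-s^{(1)})_+$. Draw each $a_j^*$ independently and uniformly from a $2\delta_j$-separated set $\mathcal B_j$.

In the finite case, $\mathcal B_j=\mathcal A$. In the continuous case, take a grid with $(\lfloor1/(2\delta_j)\rfloor+1)^{d_{\mathcal A}}$ points. The sum $E=\sum_{j<k}\log|\mathcal B_j|$ is $(D+o(1))\log(1/\varepsilon)$ in the first case and $(1+o(1))E_\varepsilon$ in the second.

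Split the first $k-1$ steps into $M$ consecutive segments, each contributing at least
$$E'=E/M-\max_j\log|\mathcal B_j|$$
to this sum. Consider a modified environment that kills every episode of round $\tau$ at the end of segment $\tau$. Its rounds before $\tau$ reveal nothing about segment $\tau$. An action survives step $j$ for at most one value of $a_j^*$. Thus an episode of round $\tau$ passes segment $\tau$ with probability at most $e^{-E'}$.

The two environments therefore produce different data with probability at most $MKe^{-E'}$. The modified data are independent of $a_k^*$. If $MKe^{-E'}\le1/4$, the output policy survives the whole lock with probability at most $3/4$, and its expected loss is at least $\delta/4$. Hence
$$\log K_M(\varepsilon,H)\ge E/M-\max_j\log|\mathcal B_j|-\log(4M).$$
This holds for every $M$. It proves both lower bounds in Theorem 4 and the exponent $D/M$ in Theorem 2.

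### E.3 The decoy construction

Assume that $\alpha=(D+2)/M>2$ and $D\le d+\alpha$. Fix $0<\eta<\alpha-2$, put $\alpha'=\alpha-\eta$, and suppose that
$$K\le\delta^{-d-\alpha'+2\eta}.\tag{15}$$
We show that the expected loss in a block is $\Omega(\delta)$.

**The tree.** Set
$$k_\tau=\lfloor\alpha'\log_A(1/\delta)\rfloor\quad(0\le\tau\le M-2),\qquad k_{M-1}=\lfloor(\alpha'-2)\log_A(1/\delta)\rfloor,$$
and $k=\sum_\tau k_\tau$. Write a sequence of $k$ actions as $u=(u_0,\dots,u_{M-1})$, where $u_\tau\in\mathcal A^{k_\tau}$. Draw a secret sequence $u^*$ uniformly.

The sequences with $u_0=u_0^*$ are the *leaves* of a tree whose level-$\tau$ nodes are their prefixes $(u_0,\dots,u_\tau)$. The number of leaves is $T=A^{k-k_0}$. Our choices give
$$\delta_1\le\delta^{M\eta/D}=o(1),\qquad T\le\delta^{-(D-\alpha)+\eta}\le\delta^{-d+\eta}.$$

The first $k_0$ steps form the lock (14) with secret $u_0^*$. At step $j=k_0+1+i\le k$, where $i\ge0$, use the transition
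$$s\longmapsto\lambda s+2\delta_{j+1}\,a\,A^{\lfloor i/d\rfloor}e_{1+(i\bmod d)},$$
followed by projection onto the cube.

The shift and all reachable coordinates are at most $2A\delta_{j+1}A^{i/d}$. This quantity is geometric in $i$, so it is at most $2A\max\{\delta_1,\delta T^{1/d}\}=o(1)$. For small $\delta$, the transition is therefore $\lambda$-Lipschitz and the projection does not affect reachable states.

After $k$ steps, the leaves occupy distinct points of $2\delta\mathbb Z^d$. Killed episodes occupy points of $\delta e_1+2\delta\mathbb Z^d$.

**The labels.** The *sites* are the $N=\lfloor1/\delta\rfloor^d$ points of $\delta\{0,\dots,\lfloor1/\delta\rfloor-1\}^d$. Fix an odd integer $q>d/\eta$.

Independently for each site $y$ and each internal node $v$, draw $I_{y,v}\sim\operatorname{Bin}(q,1/2)$. Given $I=I_{y,v}$, assign independent bits to the children of $v$. A child's bit equals one with probability
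$$\begin{cases}(I+(-1)^I)/q,&\text{if the child lies on the secret path},\\ I/q,&\text{otherwise}.\end{cases}\tag{16}$$
Both numbers lie in $[0,1]$ because $q$ is odd.

Let $z(y,u)\in\{0,1\}^{M-1}$ list the bits along the path to leaf $u$. Call a site *private* if, at every level of the secret path, $I=0$ and the secret child has bit one. This has probability $\omega=(2^{-q}/q)^{M-1}$. At a private site, only $u^*$ has the label $(1,\dots,1)$.

**The emission.** Put $\delta'=\lambda\delta/2^M$. Identify the labels with $1,\dots,2^{M-1}$, and reserve label $0$ for killed episodes. Represent the pair $(y,z)$ by the point $y+z\delta'e_1$. These points are $\delta'$-separated.

Let $\nu_u$ be the law of $(y,z(y,u))$ for a uniform site $y$, and let $\nu_0$ be the law of $(y,0)$. Then $W_1(\nu_u,\nu_0)\le\lambda\delta/2$. Writing $s_u$ for the position of leaf $u$, the transition at step $k+1$ is
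$$\nu_0+\sum_u\big(1-\rho(s,s_u)/\delta\big)_+(\nu_u-\nu_0).$$
The tent functions are positive on disjoint sets, so this transition is $\lambda$-Lipschitz. They all vanish at the states of killed episodes.

**The payoffs.** We use the finite-difference identity
$$\mathbb E[(-1)^I\varphi(I)]=0\quad\text{for }I\sim\operatorname{Bin}(n,1/2)\text{ and polynomials }\varphi\text{ of degree less than }n.\tag{17}$$

Put $\beta_0=\lambda\delta'/2$. For $I'\sim\operatorname{Bin}(q+1,1/2)$, consider the two laws of $\beta=\beta_0(2I'/(q+1)-1)$ conditional on the parity of $I'$. Both are symmetric. By (17), their first $q$ moments agree. Their means of $|\beta|$ differ, because
$$\big|\mathbb E\big[(-1)^{I'}|2I'-q-1|\big]\big|=2^{1-q}\binom{q-1}{(q-1)/2}>0.$$
Call them the *high* and *low* laws, with means of $|\beta|$ equal to $\beta_0\mu_+$ and $\beta_0\mu_-$, where $\mu_+>\mu_-$.

Given the labels and the variables $I_{y,v}$, draw independent payoffs $\beta(y,z)$ for $z\ne0$. Use the high law for the all-ones label at private sites, and the low law elsewhere. Set $\beta(y,0)=0$.

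At step $k+2$, move from $(y,z)$ to $e_1$ with probability $1/2+\chi(a)\beta(y,z)$, and otherwise to $0$. Here $\chi(0)=1$ and $\chi(a)=-1$ for $a\ne0$. Extend $\beta$ to the cube by tents of radius $\delta'/2$, which makes this transition $\lambda$-Lipschitz. The only reward in the block is $s^{(1)}$ at step $k+3$.

### E.4 Analysis of the decoy construction

Given the seed, define the *query* of an episode as the $k$ actions it would play if the lock never killed it. The query is determined before the round starts. The episode survives exactly when $u_0=u_0^*$, and it then plays its query.

**Step 1: indistinguishability.** For $1\le\tau\le M-1$, let $\mathcal W_\tau$ be the environment in which all payoffs with $z\neq0$ have the low law, and all bits at levels $\tau$ and deeper follow the second line of (16). This environment does not depend on $u_\tau^*$.

Call a transcript *$\tau$-sparse* if every site occurs fewer than $q$ times among the episodes whose queries agree with $u^*$ at levels $0,\dots,\tau-1$. We claim that, given $u^*$ and the seed, every $\tau$-sparse transcript has the same probability in the true environment and in $\mathcal W_\tau$.

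The transcript fixes all actions. First condition on the labels and the variables $I_{y,v}$. Each high payoff is used fewer than $q$ times, so the likelihood is a polynomial of degree less than $q$ in it. We may therefore replace its law by the low law. The payoffs are then independent of the labels.

Next, fix a site and an internal node of the secret path at level $\tau-1$ or deeper. The transcript involves the bits of fewer than $q$ of its children. Switching between the two lines of (16) changes their joint probability by an expression of the form (17), which is zero. Independence across sites and nodes proves the claim.

**Step 2: one level per round.** We prove by induction on $\tau\le M-1$ that the first $\tau$ rounds are within total variation $o(1)$ of those in $\mathcal W_\tau$, jointly with $u^*$ and the seed.

For $1\le\tau\le M$, let $Z_\tau$ count the queries in rounds $1,\dots,\tau$ that agree with $u^*$ at levels $0,\dots,\tau-1$. The queries of these rounds are determined by the seed and the first $\tau-1$ rounds. By the induction hypothesis, they are independent of $u_{\tau-1}^*$ up to total variation $o(1)$. For $\tau=1$ the independence is exact.

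Markov's inequality and (15) give, with probability $1-o(1)$,
$$Z_\tau\le\delta^{-\eta}MKA^{-k_{\tau-1}}\le\begin{cases}C\delta^{-d+\eta},&\tau\le M-1,\\ C\delta^{-d-2+\eta},&\tau=M.\end{cases}\tag{18}$$

Whether an episode is counted is decided before its site is drawn. The sites of the counted episodes are thus independent and uniform. The probability that some site occurs $q$ times among the first $C\delta^{-d+\eta}$ of them is at most $N(C\delta^\eta)^q=o(1)$.

For $\tau\le M-1$, the first $\tau$ rounds are therefore $\tau$-sparse with probability $1-o(1)$. Step 1 completes the induction. In particular, (18) holds for $\tau=M$.

**Step 3: the signs remain unknown.** Let $U=C\delta^{-d-2+\eta}$. Modify the experiment so that payoff coins at leaf $u^*$ are fair after its first $U$ visits. By (18), this changes the joint law by $o(1)$ in total variation.

Write the high payoffs as $\xi_y|\beta|$, with independent uniform signs $\xi_y$. Condition on the seed and on all parameters except these signs. At most $U$ coins depend on the signs, and each has divergence at most $4\beta_0^2$ from a fair coin. The chain rule and the independence of the signs give
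$$\sum_{y\text{ private}}\mathrm I(\xi_y;\text{data})\le\mathrm I(\xi;\text{data})\le4U\beta_0^2,$$
where $\mathrm I$ is mutual information. By Pinsker's and the Cauchy–Schwarz inequalities,
$$\frac1N\sum_{y\text{ private}}\mathbb E\big|\mathbb E[\xi_y\mid\text{data}]\big|\le\sqrt{8U\beta_0^2/N}=o(1).\tag{19}$$
Thus the high payoffs contribute $o(\beta_0)$ to the expected value of the output policy.

**Step 4: the loss.** The low payoffs contribute at most
$$\max_u\frac1N\sum_y|\beta(y,z(y,u))|\,\mathbf 1\{\text{this payoff has the low law}\}.$$
Given $u^*$, the summands for each leaf are independent, lie in $[0,\beta_0]$, and have mean at most $\beta_0\mu_-$. Hoeffding's lemma bounds the expected maximum by $\beta_0\big(\mu_-+\sqrt{\log T/(2N)}\big)$. The output policy therefore has expected value at most
$$1/2+\beta_0(\mu_-+o(1)).$$

A policy that knows the block can play $u^*$ and match the sign of every payoff. Its expected value is
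$$1/2+\beta_0\big(\mu_-+\omega(\mu_+-\mu_-)\big).$$
The difference is $\Omega(\delta)$. Since $\eta$ is arbitrarily small, this proves the exponent $d+\alpha$ in Theorem 2.

Finally, the exponent $d+2$ is the usual contextual bandit bound. Keep only the last three steps, and give each site a single label with an independent payoff $\pm\beta_0$. The bound (19) holds under any adaptivity, with $U$ equal to the total number of episodes. If $U=o(\delta^{-d-2})$, the expected loss is $(1-o(1))\beta_0$. This also covers the case $\alpha\le2$ and completes the proof of Theorem 2. ∎
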